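# LARGER PRICE INCREASES CAN MAKE THE SHORTEST PATH AUCTION EXPONENTIALLY SLOWER

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cerulli, De Leone, and Piacente, and then Bertsekas, used second best values to enlarge the price increases of the auction algorithm for shortest paths. We ask whether a larger increase can lead to more iterations on the same problem. We assume nonnegative arc lengths, cycles of positive length, zero initial prices, and no graph reduction. On acyclic graphs the answer is no, up to tie-breaking. With a single cycle, any one of the three algorithms can need at least $2^{N-10}$ iterations on an $N$-node graph where the other two need at most $8N$. The worst slowdown caused by a larger increase is $2^N$, to within a factor of order $N$, and deciding which of two of the algorithms is faster is PSPACE-complete. We also give a rounded second best rule that, up to tie-breaking, never takes more iterations than the original algorithm.

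## 1. THE THREE AUCTION ALGORITHMS

Consider a directed graph with $N$ nodes, an origin $1$, a destination $t$, and arc lengths $a_{ij}\ge 0$. Every cycle has positive length, and there are no loops or parallel arcs. Every node is reachable from the origin, and no arc enters $1$ or leaves $t$. Every node other than $t$ has an outgoing arc, and the origin has at least two.

We compare three algorithms:

- $\mathsf O$, the original auction algorithm [Ber91];
- $\mathsf C$, the algorithm of Cerulli, De Leone, and Piacente [CDP94], in the form described in [Ber92, Section 4];
- $\mathsf B$, the modified algorithm of Bertsekas [Ber92].

Each keeps a path $P$ that starts at the origin, and a price vector $p$. Initially $P=(1)$, $p_1=\infty$, and $p_j=0$ for $j\ne1$. If $j$ is a nonterminal node of $P$, we write $j^+$ for its successor on $P$.

**Typical Iteration of Algorithms $\mathsf O$, $\mathsf C$, and $\mathsf B$**

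Let $P$ end at $i$. For each arc $(i,j)$ put $q_j=p_j$, except that algorithm $\mathsf C$ uses $q_j=a_{jj^+}+p_{j^+}$ when $j\in P$. Let
$$m=\min_{(i,j)}\{a_{ij}+q_j\}.$$

**Step 1 (Contraction, if $m>p_i$):** Set $p_i:=m$ and remove $i$ from $P$.

**Step 2 (Extension, if $m\le p_i$):** Append to $P$ a node $j$ that attains $m$. Algorithm $\mathsf O$ changes no price. Algorithms $\mathsf C$ and $\mathsf B$ set
$$p_j:=\min\Big\{p_i,\ \min_{(i,k),\,k\ne j}\{a_{ik}+q_k\}\Big\}-a_{ij}. \tag{1}$$
Stop if $j=t$.

For $\mathsf C$, the numbers $q_j$ are the variables $\pi_j$ of [Ber92]. For $\mathsf O$, we have left out the iterations that only update the price of the origin; including them would at most double the count. All three algorithms terminate with a shortest path. We write $T_X$ for the number of iterations in a run of algorithm $X$.

The price rules become more aggressive in the order $\mathsf O,\mathsf C,\mathsf B$, and each change can save an unbounded factor. Take arcs $(1,2),(2,3),(3,2),(2,4),(4,2)$ of length 1 and an arc $(1,t)$ of length $D>2$. Algorithm $\mathsf B$ stops after 7 iterations. Under $\mathsf O$ or $\mathsf C$, the quantity $\max\{p_3,p_4\}$ grows by at most 2 per iteration and must reach $D-2$. If node 4 is deleted, $\mathsf C$ stops after 5 iterations, while $\mathsf O$ still needs at least $(D-2)/2$.

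Our question is whether a more aggressive rule can also lose, and by how much. We prove the following.

1. On acyclic graphs, every run of $\mathsf B$ or $\mathsf C$ is a shortened run of $\mathsf O$. A rounded second best rule has this property on all graphs (Section 3).
2. With one cycle, any of the three algorithms can be exponentially slower than both others. With two cycles, the exponential ratio persists for arbitrarily distant destinations (Section 4).
3. Deciding which of two of the algorithms is faster is PSPACE-complete, even when the ratio is known to be exponential (Section 5).
4. If $X$ comes after $Y$ in the order $\mathsf O,\mathsf C,\mathsf B$, then for $N\ge12$,
$$\frac{2^{N-12}}{N}\ \le\ \sup\frac{T_X}{T_Y}\ \le\ 2^{N+2}, \tag{2}$$
where the supremum is over all $N$-node problems and all runs (Sections 4 and 7).

## 2. THE NORMALIZED PRICES

Let $d_j$ be the shortest distance from 1 to $j$, and let $D=d_t$. Define
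$$r_{ij}=d_i+a_{ij}-d_j\ge0,\qquad f_j=d_j+p_j,\qquad g_j=d_j+q_j .$$
An arc is *tight* if $r_{ij}=0$. The tight arcs contain no cycle. An iteration at $i$ compares $f_i$ with the values $r_{ij}+g_j$. Its *level* is
$$\lambda=\min_{j\ne1}f_j,$$
evaluated at the start of the iteration. All three algorithms have the following properties.

(a) $P$ is a simple path of tight arcs, and $f$ is nonincreasing along $P$. Since $g_j$ is $f_j$ or $f_{j^+}$, we have $\lambda\le g_j\le f_j$.

(b) No price decreases, so the level does not decrease. A contraction strictly increases the price of the node removed.

(c) Let $(i,k)$ be an arc. If $i\notin P$, then $f_i\le r_{ik}+f_k$. If $i$ is a nonterminal node of $P$, then $f_{i^+}\le r_{ik}+f_k$.

(d) Every extension follows a tight arc to a node $j\notin P$ with $f_j=\lambda$.

Properties (a) and (c) hold initially because the lengths are nonnegative. Assume that they hold at the start of an iteration with terminal node $i$. We first show that
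$$\min\Big\{f_i,\ \min_{(i,j)}\{r_{ij}+g_j\}\Big\}\le\lambda. \tag{3}$$
Take a node $v$ with $f_v=\lambda$ and a tight path from 1 to $v$. Let $u$ be the last node of this path that belongs to $P$. If $u=v$, then $f_i\le\lambda$ by (a). Otherwise the node $w$ following $u$ satisfies $f_w\le f_v$ by (c). If $u=i$, the arc $(i,w)$ gives Eq. (3). If $u\neq i$, then $f_i\le f_{u^+}\le f_w\le\lambda$.

For an extension by $j$, Eq. (3) forces $r_{ij}=0$ and $g_j=\lambda$. A tight arc cannot close a cycle with $P$, so (d) holds. The new $f_j$ is at least $\lambda$, and it is at most $f_i$ and at most every $r_{ik}+g_k$ with $k\neq j$. Thus (a) is preserved and (c) holds for $i$. After a contraction, (c) holds for $i$ because $g_k\le f_k$. In both cases (b) holds, and in the other inequalities of (c) only the right side can change. This completes the induction.

We record two consequences.

(e) The level never exceeds $D$, and the last iteration has level $D$. Hence a node $j\notin P$ with $f_j<D$ will enter $P$, and it next does so at level $f_j$.

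(f) Every node on $P$, or entering $P$, satisfies $d_j\le\lambda$.

Under $\mathsf O$, a price does not change while its node is on $P$. So under $\mathsf O$ every node of $P$ other than the origin has $f_j=\lambda$.

## 3. A SECOND BEST RULE THAT IS NEVER SLOWER

The following algorithm $\mathsf R$ differs from $\mathsf B$ only in its treatment of arcs that lead back into $P$. It keeps one more number $\rho$, which will be the price that $\mathsf O$ gives to the terminal node. The first extension initializes $\rho$.

**Typical Iteration of the Rounded Algorithm $\mathsf R$**

Let $P$ end at $i$. Let $m$ be the minimum of $a_{ij}+p_j$ over the arcs $(i,j)$ with $j\notin P$. Let $\gamma$ be the least length of a cycle formed by an arc $(i,j)$ with $j\in P$ and the part of $P$ from $j$ to $i$. An empty minimum is $\infty$.

**Step 1 (Contraction, if $m>p_i$):** If $\gamma<\infty$, set
$$\rho:=\rho+\gamma\lfloor (p_i-\rho)/\gamma\rfloor .$$
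Set $p_i:=\min\{m,\rho+\gamma\}$ and remove $i$ from $P$. Add $a_{ki}$ to $\rho$, where $k$ is the new terminal node.

**Step 2 (Extension, if $m\le p_i$):** Append a node $j$ that attains $m$, and set $\rho:=p_j$. Then update $p_j$ by Eq. (1), with $q=p$ and the inner minimum restricted to $k\notin P$. Stop if $j=t$.

**Proposition 1:** For every run of $\mathsf R$ there is a run of $\mathsf O$ whose sequence of paths contains that of $\mathsf R$ as a subsequence. In particular, $T_{\mathsf R}\le T_{\mathsf O}$ for these runs. On an acyclic graph the same is true of $\mathsf B$ and $\mathsf C$.

**Proof:** We show by induction that after each iteration of $\mathsf R$, algorithm $\mathsf O$ can be brought to a state with the same path $P$ and the same prices outside $P$. In this state, if the terminal node $i$ is not the origin, its price under $\mathsf O$ is $\rho$, and $\rho$ is at most its price under $\mathsf R$.

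If $i=1$, both algorithms can make the same extension. So let $i\ne1$, and keep $P$ fixed in what follows. Write $f$ and $F$ for the normalized prices of $\mathsf O$ and $\mathsf R$. The prices of $\mathsf R$ never decrease, so Eq. (1), applied along $P$, gives
$$F_i\le r_{uw}+F_w=r_{uw}+f_w \tag{4}$$
for every arc $(u,w)$ with $u\in P$, $u\ne i$, and $w\notin P$.

Put $\mu=d_i+m$. Whenever the path of $\mathsf O$ is $P$, we have $f_i=\lambda$, and the best arc from $i$ back into $P$ has value $\lambda+\gamma$. If $\mu=\lambda$, then $\mathsf O$ can make the same extension as $\mathsf R$. Otherwise it sets $f_i:=\min\{\mu,\lambda+\gamma\}$ and contracts.

We claim that if this new $f_i$ is at most $F_i$, then $\mathsf O$ can return to $P$ using only prefixes of $P$. Suppose that its path is a proper prefix ending at $u$, and that it is about to extend by $w$. The arc $(u,w)$ is tight. By (c), $f$ is nondecreasing along the part of $P$ from $u^+$ to $i$. If $w$ lies on this part, then $f_{u^+}\le f_w$. If not, Eq. (4) gives
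$$f_{u^+}\le f_i\le F_i\le f_w .$$
In either case $\mathsf O$ may choose $u^+$ instead of $w$. Since every run of $\mathsf O$ terminates, these choices eventually restore $P$. This proves the claim.

Thus the levels at successive returns to $P$ are
$$d_i+\rho,\quad d_i+\rho+\gamma,\quad d_i+\rho+2\gamma,\ \ldots,$$
truncated at $\mu$, for as long as they do not exceed $F_i$. If $\mu\le F_i$, then $\mathsf O$ reaches level $\mu$ and makes the extension of Step 2. If $\mu>F_i$, it contracts from the last term that does not exceed $F_i$. This gives $i$ the price in Step 1, and the predecessor of $i$, unless it is the origin, then has the new $\rho$ as its price. In both cases the bound on $\rho$ is preserved, because an extension does not lower a price and $F$ is nonincreasing along $P$.

On an acyclic graph no arc leads back into $P$, so $\mathsf R$, $\mathsf B$, and $\mathsf C$ coincide. **Q.E.D.**

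Algorithm $\mathsf R$ can still save an unbounded factor: it takes 5 iterations on the four-node example of Section 1.

## 4. THE EXPONENTIAL SLOWDOWN

**Proposition 2:** Let $X$ be any of $\mathsf O,\mathsf C,\mathsf B$, and let $N\ge12$. There are $N$-node problems with integer lengths for which the following hold, for both algorithms $Y\ne X$ and however ties are broken.

(i) The graph has exactly one cycle, $T_X\ge2^{N-10}$, and $T_Y\le8N$.

(ii) The graph has exactly two cycles, $T_X\ge n\,2^{N-9}$, and $T_Y\le8Nn$. Here $n$ is any positive integer, and only the length of the arc $(1,t)$ depends on $n$.

The construction has a *detector*, whose timing depends on the algorithm; *gates*, which turn timing into Boolean values; and an *amplifier*, which is exponentially expensive when a given gate is false. We describe it in the generality needed for Section 5.

**Graphs as systems of alarms**

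There are three special nodes $h,x,y$. The tight arcs are $(h,x)$, $(h,y)$, and $(1,v)$ for all $v\notin\{1,x,y\}$. We specify the distances $d_v$, and for every other arc $(v,w)$ we specify $r_{vw}>0$, saying that *$v$ reads $w$ with delay $r_{vw}$*. The lengths are then
$$a_{vw}=r_{vw}+d_w-d_v. \tag{5}$$
The tight arcs form a spanning tree, so the $d_v$ are indeed the distances and all cycles have positive length. We will check that Eq. (5) is nonnegative. Node $h$ reads no node and is read only by $x$. We take
$$D=300n+210 .$$

We say that $v$ *rings at time $\tau$* if it enters $P$ at level $\tau$. For $v\notin P$ we call $f_v$ the *alarm* of $v$. By (e), an alarm below $D$ is the time of the next ring.

Let $v\notin\{1,h,t\}$ ring at time $\tau$. No tight arc leaves $v$, so by (d) the next iteration is a contraction. The new alarm of $v$ is
$$\min\{r_{vw}+g_w\mid v\text{ reads }w\}. \tag{6}$$
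Here $g_w$ is the alarm of $w$, except when $v=x$ and $w=h$. In that case $P=(1,h,x)$ and
$$g_h=\begin{cases}\tau&\text{under }\mathsf O,\\ \text{the least alarm of a node other than }1,h,x&\text{under }\mathsf C,\\ \text{the least alarm of a node other than }1,h,x,y&\text{under }\mathsf B.\end{cases} \tag{7}$$
To see this, note that $\mathsf B$ and $\mathsf C$ set $f_h$ to the least alarm of the other successors of the origin, and these alarms do not change while $h\in P$. Algorithm $\mathsf B$ uses $g_h=f_h$, while $\mathsf C$ uses $g_h=f_x=\min\{f_h,f_y\}$.

For each node other than $1,h,t$ we now list a sequence of ring times, the first of which is its distance. No node shares a listed time with a node that it reads. It therefore suffices to check that Eq. (6) takes each listed time to the next one. By induction, every run then follows the lists up to time $D$, however ties are broken.

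**The clock**

There are three nodes $c_0,c_1,c_2$, indexed modulo 3. Node $c_k$ reads $c_{k-1}$ with delay 100. It rings at the times $100s$ with $s\ge1$ and $s\equiv k\pmod 3$. Indeed, when it rings, the alarm of $c_{k-1}$ is 200 ahead. The three arc lengths are $300,0,0$.

**The detector**

Put $d_h=d_x=80$ and $d_y=90$. Node $y$ reads $c_0$ with delay 90, so it rings at the times $90$ modulo 300. Node $x$ reads $c_0$ with delay 80 and $h$ with delay 160. These three arcs have lengths $300,300,160$.

No node other than $h,x,y$ will ring in $[80,100)$ modulo 300, while $c_1$ rings at 100. So when $x$ rings at 80, Eq. (7) gives $g_h=80$, $90$, or $100$. The next ring of $x$ is at
$$e_{\mathsf O}=240,\qquad e_{\mathsf C}=250,\qquad e_{\mathsf B}=260,$$
according to the algorithm. At that ring, the arc to $h$ contributes at least 400 to Eq. (6), and the arc to $c_0$ contributes 380. Hence the pattern repeats with period 300.

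For an algorithm $Z$, the node $z_Z$ reads $x$ with delay $303-e_Z$, through an arc of length 0. This delay is shorter than every gap between rings of $x$, so $z_Z$ repeats each ring of $x$ with that delay. Modulo 300, its rings lie in $\{3,13,23,123,133,143,283,293\}$.

Let $s\in\{3,6,9,\ldots\}$. If the running algorithm is $Z$, then $z_Z$ rings at $100s+3$, and we call it *true* at step $s$. Otherwise it does not ring in $[100s,100s+10]$, and we call it *false*.

**The gates**

Every gate has a class $k$ modulo 3. It reads $c_k$ with delay 2, $c_{k+2}$ with delay 3, and each of its inputs with delay 198. The inputs are gates of class $k+1$; the nodes $z_Z$ may serve as inputs of class 1. For $s\ge1$, the gate rings as follows.

- If $s\equiv k$, it rings at $100s+2$. This is a *sampling ring*.
- If $s\equiv k+2$, it rings either at $100s+3$ or at $100s+1$. We call it *true* or *false* at step $s$, respectively.

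The *initial values*, at step 1 for class 2 and at step 2 for class 0, are chosen freely through the distances. A gate of class 1 has distance 102. With these distances, Eq. (5) is nonnegative for both clock arcs, and it is at least $198+101-203$ for an input arc.

We claim that *a gate is true at step $s+2$ if and only if none of its inputs is true at step $s$.* At the sampling ring $100s+2$, the clock arcs contribute $100s+302$ and $100s+203$ to Eq. (6). A true input contributes $100s+201$, and a false input contributes more than $100s+208$. This gives the claimed value. At the resulting ring, $c_k$ contributes $100s+302$ and all other arcs contribute at least $100s+399$. So the next ring is again a sampling ring. The same calculation applies after an initial value. Thus every gate computes a NOR.

**The amplifier**

Let $u_0$ be a gate of class $k\in\{0,2\}$ that is initially true. Let $K\ge1$ and $\epsilon=4^{-K}$. For $l=1,\ldots,K$, add a node $u_l$ that reads

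- $c_k$ with delay $2+l\epsilon$, and $c_{k+2}$ with delay $3+l\epsilon$;
- each of $u_0,\ldots,u_{l-1}$ with delay $2^{-l}$.

Put $d_{u_l}=d_{u_0}+l\epsilon$. The clock arcs of $u_l$ have the same lengths as those of $u_0$. The other arcs have positive length, because $l\epsilon<2^{-l}$.

Node $u_l$ rings $l\epsilon$ after every sampling ring and every true ring of $u_0$. When $u_0$ has a false ring at time $\tau$, node $u_l$ rings at the $2^{l-1}$ times
$$\tau+2^{-l},\quad \tau+3\cdot2^{-l},\quad\ldots,\quad \tau+1-2^{-l}. \tag{8}$$

To verify this, consider the ring of $u_l$ at $100s+2+l\epsilon$. The better clock arc contributes $100s+203+l\epsilon$. Among $u_0,\ldots,u_{l-1}$, the next to ring is $u_0$. If that ring is true, it contributes $100s+203+2^{-l}$, and the clock wins. If it is false, at $\tau=100s+201$, it gives the first time in (8).

In the false case, $u_0,\ldots,u_{l-1}$ together ring at exactly the multiples of $2^{-(l-1)}$ in $[\tau,\tau+1)$. Hence each time in (8) but the last leads to the next.

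After the last time in (8), or after the ring that follows a true ring, the nodes $u_0,\ldots,u_{l-1}$ contribute at least $100s+302+2^{-l}$. Node $c_k$ contributes the smaller value $100s+302+l\epsilon$, as required.

So a false value of $u_0$ produces $2^K$ rings of $u_0,\ldots,u_K$, and hence $2^{K+1}$ iterations.

Suppose instead that $u_0$ is never false. Then in each period of length 300, node $y$ rings at most once and every other node except $h$ rings at most twice. The alarm of $h$ is always $\min\{f_x,f_y\}$, so each ring of $h$ is followed at once by a ring of $x$ or $y$. Thus $h$ rings at most three times, and there are at most $2N$ rings per period. The run meets $n+1$ periods and has fewer contractions than extensions. Therefore
$$T\le4N(n+1)\le8Nn\qquad\text{if $u_0$ is never false.} \tag{9}$$

**Proof of Proposition 2:** For (ii), use the clock, the nodes $h,x,y,z_X$, and a gate $u_0$ of class 0 whose only input is $z_X$. Attach an amplifier to $u_0$. With the origin and the destination, this makes $N=K+10$ nodes. The only cycles are the clock and $(h,x,h)$.

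Under $X$, the gate is false at the steps $5,8,\ldots,3n+2$, and all the resulting rings precede time $D$. So $T_X\ge n2^{K+1}$. Under the other algorithms the gate is never false, and Eq. (9) applies.

For (i), take $n=1$, so that $D=510$. Add a node $c_*$ at distance 300 that reads $t$ with delay 90, through an arc of length 300. Let $c_1$ read $c_*$ instead of $c_0$. Node $c_*$ rings at time 300 and gets the alarm 600, exactly as $c_0$ does, so all other rings are unchanged. Now $N=K+11$, and the only cycle is $(h,x,h)$.

In both cases, multiplying the lengths by $4^K$ makes them integers without changing the runs. **Q.E.D.**

## 5. CHOOSING THE FASTER ALGORITHM

One might hope to inspect a problem and select the rule that suits it. The next proposition shows that even a very rough selection is intractable.

**Proposition 3:** Let $X$ and $Y$ be two different algorithms among $\mathsf O,\mathsf C,\mathsf B$, with ties broken by smallest node index. For integer lengths written in binary, deciding whether $T_X>T_Y$ is PSPACE-complete. For every fixed $\eta\in(0,1)$, it remains PSPACE-hard on problems where one count is at least $2^{(1-\eta)N}$ times the other.

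**Proof:** By (b), (d), and (e), the successive entries of a node into $P$ occur at distinct integer levels in $[0,D]$. Hence
$$T\le2N(D+1). \tag{10}$$
An iteration raises the largest finite price by at most the largest arc length. So both runs can be simulated and counted in polynomial space.

For hardness, take a deterministic polynomial space machine that halts on every input and then stays in its halting configuration. Given an input, encode the configurations by $b$ bits, where $b$ is polynomially bounded. Include bits *acc* and *rej*, which are true exactly in the accepting and the rejecting halting configurations. Include also the complement of every bit.

One machine step is then computed by a polynomial size circuit of AND and OR gates. An AND, an OR, and a copy can each be computed by two layers of NOR gates. So we may take the circuit to be a layered NOR circuit whose depth $L$ is a multiple of 6.

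Identify the output layer with the input layer, obtaining layers $0,\ldots,L-1$ in cyclic order. Build layer $l$ from gates of class $-l$ modulo 3. As initial values, use the values that the gates take when the circuit is evaluated on the initial configuration, which we number 0.

By induction on $s$, whenever layer $l$ takes values at step $s$, they are its values in the evaluation of the circuit on configuration number $\nu$, for some $\nu$ with
$$2(\nu L+l)\ge s-2 .$$
Thus layer 0 shows only configurations of the given computation. The machine halts within $2^b$ steps, so layer 0 shows the halting configuration at step $s_0=2^{b+1}L+2$.

Add the clock, the detector with all three nodes $z_Z$, and seven more gates:

| Gates | Class | Initial value |
|---|---|---|
| $\alpha_1=\mathrm{NOR}(\overline{acc})$, $\ \beta_1=\mathrm{NOR}(\overline{rej})$ | 2 | false |
| $\alpha_2=\mathrm{NOR}(\alpha_1)$, $\ \beta_2=\mathrm{NOR}(\beta_1)$ | 1 | none needed |
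| $\alpha_3=\mathrm{NOR}(\alpha_2,\ z_Z\text{ for }Z\ne X)$, $\ \beta_3=\mathrm{NOR}(\beta_2,\ z_Z\text{ for }Z\ne Y)$ | 0 | false |
| $u_0=\mathrm{NOR}(\alpha_3,\beta_3)$ | 2 | true |

Attach an amplifier with $K$ nodes to $u_0$, and take $n=2^bL$. Then $s_0+8\le3n+2$.

Suppose that the machine accepts. Under $X$, the gate $u_0$ is false at step $s_0+8$, so $T_X\ge2^{K+1}$. Under $Y$, the gate $\alpha_3$ is always false because $z_Y$ is true, and $\beta_3$ is always false because *rej* is never true. By Eq. (9), $T_Y\le8Nn$. If the machine rejects, the same bounds hold with $X$ and $Y$ exchanged.

The numbers $N-K$ and $\log n$ are polynomially bounded and do not depend on $K$. Hence a polynomially bounded $K$ gives $2^{K+1}/(8Nn)\ge2^{(1-\eta)N}$. After multiplication by $4^K$, the lengths are integers with polynomially many bits. **Q.E.D.**

## 6. RELATION TO EARLIER WORK

The closest earlier comparison is in [Ber92]. It shows that $\mathsf B$ can make a larger increase than $\mathsf C$ in a single iteration. It also shows that duplicating the arcs of the origin makes $\mathsf B$ imitate $\mathsf O$, so that its worst case is no better. Those observations limit what the modification can gain, and leave open what it can lose on a given problem. We know of no earlier bound on that loss.

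The sensitivity of $\mathsf O$ to short cycles, used in the example of Section 1, goes back to [Ber91]. Graph reduction removes it and gives strongly polynomial algorithms [BPS95]. Our lower bounds do not apply to those versions. Also, by Eq. (10), an exponential slowdown with integer data requires exponentially large lengths. The examples therefore say nothing about typical performance.

Several ingredients have precedents. Passing down the smaller of an inherited bound and a second best value, as in Eq. (1), is the mechanism of Korf's recursive best-first search [Kor93]. Powers of two on a complete acyclic graph are a classical source of exponential behavior in shortest path methods [Joh73], [Mar77]. Our amplifier adds clock arcs that switch this behavior on and off. Holte [Hol10] discusses how more accurate heuristics can cause more search. Hardness results about the runs of a fixed algorithm appear for the simplex method in [APR14], [DiS15], and [FeS15]. The plan of driving an iterated circuit by a clock is taken from [FeS15].

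## 7. UPPER BOUND PROOF

We finally show that the slowdown is bounded in terms of $N$ alone, and that the base 2 in Proposition 2 is the right one.

**Proposition 4:** Let $X$ come after $Y$ in the order $\mathsf O,\mathsf C,\mathsf B$. For arbitrary real lengths as in Section 1 and arbitrary runs of the two algorithms,
$$T_X\le2^{N+2}\,T_Y .$$

Fix $\Delta\in[0,D]$ and $\delta\ge0$, and let $W=\{j\mid d_j\le\Delta\}$. Call an arc *short* if both its ends are in $W$ and $r_{ij}\le\delta$. Let $H$ be the graph of short arcs on $W$. Since lengths are nonnegative, every tight arc that ends in $W$ is short.

Call a nonempty set $S\subset W\setminus\{1\}$ *contested* if

- every node of $S$ has a short arc into $S$, and
- every node outside $S$ with a tight arc into $S$ has at least two short arcs into $S$.

**Lemma 1:** If $H$ has a cycle, then $(T_{\mathsf O}-1)\delta\ge D-\Delta$. If there is a contested set, then $(T_{\mathsf C}-1)\delta\ge D-\Delta$.

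**Proof:** Let $S$ be the node set of the cycle, or the contested set, and let $\mu=\max_{j\in S}f_j$. Initially $\mu\le\Delta$. At the start of the last iteration, $\mu\ge D$ by (e). It suffices to show that one iteration raises $\mu$ by at most $\delta$.

A contraction at $i\in S$ sets $f_i\le\mu+\delta$, because $i$ has a short arc into $S$ and $g\le f$. Extensions change no price under $\mathsf O$. Under $\mathsf C$, consider an extension from $i$ to $j\in S$, which follows a tight arc. If $i\in S$, the new $f_j$ is at most $f_i\le\mu$. Otherwise $i$ has a short arc to another node of $S$, and the new $f_j$ is at most $\mu+\delta$. **Q.E.D.**

**Lemma 2:** Let $J$ be an interval of length at most $\delta$, such that $W$ contains every node whose distance is at most some point of $J$. Suppose that $H$ is acyclic, or that there is no contested set and the algorithm is $\mathsf B$. Then fewer than $2^{|W|+1}$ iterations have their level in $J$.

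**Proof:** We order the nodes of $W$, and then charge the moves of each node to moves of earlier nodes.

*The order.* Put $\sigma_0=1$. Given $\sigma_0,\ldots,\sigma_l$, let $S_l$ be the set of nodes from which a cycle can be reached in $H-\{\sigma_0,\ldots,\sigma_l\}$. If $S_l$ is empty, stop and put $M=l$.

Otherwise we claim that exactly one short arc enters $S_l$ from outside, and that it starts at $\sigma_l$. We let $\sigma_{l+1}$ be its end. To prove the claim, note that a node other than $\sigma_0,\ldots,\sigma_l$ with a short arc into $S_l$ belongs to $S_l$. For $k<l$, the only short arc from $\sigma_k$ into $S_k\supset S_l$ ends at $\sigma_{k+1}\notin S_l$. So all short arcs entering $S_l$ start at $\sigma_l$. There is at least one, since a tight path leads from 1 to $S_l$. If there were two, $S_l$ would be contested.

The sets $S_l$ strictly decrease, so the construction stops. Call $\sigma_0,\ldots,\sigma_M$ the *spine*. If $H$ is acyclic, the spine is just the origin. Put $S_{-1}=W$ and $L_l=S_{l-1}\setminus(S_l\cup\{\sigma_l\})$, and order $W$ as
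$$\sigma_0,\ L_0,\ \sigma_1,\ L_1,\ \ldots,\ \sigma_M,\ L_M .$$
Every cycle of $H$ meets the spine. So we can order each $L_l$ in such a way that its internal short arcs go from later to earlier nodes. We make three observations.

(A) A short arc from $i\in L_l$ ends outside $S_l$, at a node earlier than $i$. For $l<M$, a short arc from $\sigma_l$ other than $(\sigma_l,\sigma_{l+1})$ ends outside $S_l$, and hence earlier than $\sigma_{l+1}$.

(B) If $P$ contains a node of $S_{l-1}$, then $P$ begins with $\sigma_0,\ldots,\sigma_l$. This is because $P$ is tight and simple, and must use the unique short arc entering each of $S_0,\ldots,S_{l-1}$. In particular, the spine nodes on $P$ form a prefix of $P$.

(C) Let the terminal node $i$ lie in $L_l\cup\{\sigma_l\}$, and let $(i,k)$ be a short arc with $k\notin S_l$. Then $k\in P$ if and only if $k$ is on the spine. Indeed, the spine nodes outside $S_l$ are on $P$ by (B). If any other $k$ were on $P$, the arc $(i,k)$ would close a cycle of $H$ that avoids the spine.

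*The charging.* By (f), each iteration with level in $J$ adds or removes a node of $W\setminus\{1\}$. We call it a *move* of that node. *Mark* the extensions by spine nodes and the contractions at all other nodes. Let $\kappa_j$ be the number of marked moves of $j$ with level in $J$. The iterations with level in $J$ are consecutive, and the marked and unmarked moves of $j$ alternate. So $j$ has at most $\kappa_j+1$ unmarked moves with level in $J$.

Consider two consecutive marked moves of $j$ with levels in $J$. They start from the same terminal node $i$: we have $i=j$ if $j\in L_l$, and $i=\sigma_l$ if $j=\sigma_{l+1}$. The first move gives $f_j$ a finite value
$$\phi=r_{ik}+g_k,\qquad k\notin\{1,j\}.$$
For an extension we allow $k=i$, with $r_{ii}=0$ and $g_i=f_i$.

Node $j$ enters $P$ after the first move and no later than the second. It does so at a level in $J$ that is at least $\phi$. Also, $g_k$ is at least the level of the first move. Hence both $g_k$ and $\phi$ lie in $J$, and $r_{ik}\le\delta$. Moreover $k\in W$, by (f) if $k\in P$, and because $d_k\le f_k=g_k$ otherwise.

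By (A), or directly if $k=i$, node $k$ is earlier than $j$. By (C), or directly if $k=i$, at both moves $k$ is on $P$ exactly when it is on the spine. At both moves $g_k=f_k$; for algorithm $\mathsf C$ this holds because $H$ is then acyclic, so that $k\notin P$.

At the second move we have $r_{ik}+f_k>\phi$. For a contraction, this is because $r_{ik}+f_k>f_j\ge\phi$. For an extension, $j$ has been contracted in between, so $r_{ik}+f_k\ge f_j>\phi$.

Thus the price of $k$ rose between the two moves. If $k$ is on the spine, it was on $P$, and the rise required a contraction at $k$. Otherwise it was off $P$, and the rise required an extension by $k$. In both cases an unmarked move of an earlier node lies between the two marked moves of $j$. Therefore
$$\kappa_j+1\le2+\sum_{k\ne1,\ k\text{ earlier than }j}(\kappa_k+1).$$
By induction, $\kappa_j+1\le2^\nu$ for the $\nu$th node after the origin. The number of iterations with level in $J$ is at most $\sum_j(2\kappa_j+1)<2^{|W|+1}$. **Q.E.D.**

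**Proof of Proposition 4:** Let $\Delta_1<\cdots<\Delta_Q=D$ be the distinct distances that do not exceed $D$, and let $W_l=\{j\mid d_j\le\Delta_l\}$.

For $l<Q$, take $\Delta=\Delta_l$ and $\delta=(D-\Delta_l)/T_Y$. Then $(T_Y-1)\delta<D-\Delta$. By Lemma 1, $H$ is acyclic if $Y=\mathsf O$. If $Y=\mathsf C$, there is no contested set, and $X=\mathsf B$. So Lemma 2 applies to $X$ in both cases.

The interval $[\Delta_l,\Delta_{l+1})$ splits into $T_Y$ intervals of length at most $\delta$. Hence at most $2^{|W_l|+1}T_Y$ iterations of $X$ have their level in it. For the level $D$ itself, apply Lemma 2 with $\Delta=D$ and $\delta=0$, for which $H$ is acyclic.

The sizes $|W_l|$ are distinct and at most $N$. Adding the bounds gives
$$T_X\le T_Y\sum_{l=1}^Q2^{|W_l|+1}\le2^{N+2}\,T_Y .$$
**Q.E.D.**

Propositions 2(ii) and 4 together give Eq. (2). The factor of order $N$ between its two sides remains open.

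## REFERENCES

[APR14] Adler, I., Papadimitriou, C., and Rubinstein, A., "On Simplex Pivoting Rules and Complexity Theory," Proceedings of IPCO, 2014; arXiv:1404.3320.

[Ber91] Bertsekas, D. P., "An Auction Algorithm for Shortest Paths," SIAM J. on Optimization, Vol. 1, 1991, pp. 425-447.

[Ber92] Bertsekas, D. P., "Modified Auction Algorithms for Shortest Paths," Lab. for Information and Decision Systems Report P-2150, M.I.T., December 1992.

[BPS95] Bertsekas, D. P., Pallottino, S., and Scutellà, M. G., "Polynomial Auction Algorithms for Shortest Paths," Computational Optimization and Applications, Vol. 4, 1995, pp. 99-125.

[CDP94] Cerulli, R., De Leone, R., and Piacente, G., "A Modified Auction Algorithm for the Shortest Path Problem," Optimization Methods and Software, Vol. 4, 1994, pp. 209-224.

[DiS15] Disser, Y., and Skutella, M., "The Simplex Algorithm is NP-Mighty," Proceedings of SODA, 2015.

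[FeS15] Fearnley, J., and Savani, R., "The Complexity of the Simplex Method," Proceedings of STOC, 2015; arXiv:1404.0605.

[Hol10] Holte, R. C., "Common Misconceptions Concerning Heuristic Search," Proceedings of the Symposium on Combinatorial Search, 2010.

[Joh73] Johnson, D. B., "A Note on Dijkstra's Shortest Path Algorithm," J. of the ACM, Vol. 20, 1973, pp. 385-388.

[Kor93] Korf, R. E., "Linear-Space Best-First Search," Artificial Intelligence, Vol. 62, 1993, pp. 41-78.

[Mar77] Martelli, A., "On the Complexity of Admissible Search Algorithms," Artificial Intelligence, Vol. 8, 1977, pp. 1-13.
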